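# What Variance Reduction Buys Off-Policy TDC: Sharp Sample Complexity and a Separation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Variance-reduced TDC (VRTDC) outperforms TDC in off-policy experiments. However, both algorithms need $\tilde O(\epsilon^{-1})$ samples to reach mean-square error $\epsilon$, so this rate does not show a benefit from variance reduction. We locate a benefit in the dependence on $\lambda$, the squared smallest singular value of the mean TD matrix. In the i.i.d. setting, we prove that the worst-case sample complexity of optimally tuned VRTDC is
$$\tilde\Theta\big(\lambda^{-1}\epsilon^{-1}+\lambda^{-4/3}\epsilon^{-1/3}\big).$$
In contrast, TDC needs $\Omega(\lambda^{-1}\epsilon^{-1}+\lambda^{-3/2}\epsilon^{-1/2})$ samples, even with learning-rate schedules, mini-batches and iterate averaging. In the Markovian setting, VRTDC attains the same upper bound while storing only $O(\lambda^{-1}\epsilon^{-1/2})$ samples.

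## 1 Introduction

Off-policy evaluation estimates the value function of a target policy from data collected under a behavior policy. With linear function approximation, temporal-difference (TD) learning can diverge on this task [3]. TD with gradient correction (TDC) [2] restores convergence by running an auxiliary iterate $w$ alongside the parameter $\theta$.

Ma, Zhou and Zou [1] applied the SVRG scheme [4] to both iterates. They obtained sample complexity $O(\epsilon^{-1}\log\epsilon^{-1})$ for the resulting VRTDC algorithm and observed smaller errors than those of TDC. Yet TDC reaches this complexity by itself, with diminishing learning rates [5] or with mini-batches [6]. This leads to **the question of this paper:** does variance reduction save samples that no tuning of TDC can save, and if so, how many?

### 1.1 Our Contributions

We answer the question in terms of $\lambda=\sigma_{\min}(A)^2$, where $A$ is the mean TD matrix. Off-policy, $\lambda$ can be arbitrarily small even when the discount factor, the feature covariance and the bound on the importance ratios are fixed. The table omits logarithms and polynomial factors in the other problem parameters.

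| Algorithm | Samples | Sample complexity | Reference |
|---|---|---|---|
| TDC | i.i.d. | $O(\lambda^{-4}\epsilon^{-1})$, with high probability | [7] |
| VRTDC | both | $O(\epsilon^{-1})$ for fixed $\lambda$, with batch size $\Omega(\lambda^{-4})$ | [1] |
| VRTDC | both | $O(\lambda^{-1}\epsilon^{-1}+\lambda^{-4/3}\epsilon^{-1/3})$ | Theorems 3.1, 4.1 |
| VRTDC | i.i.d. | $\Omega(\lambda^{-1}\epsilon^{-1}+\lambda^{-4/3}\epsilon^{-1/3})$ | Theorem 3.3 |
| TDC | i.i.d. | $\Omega(\lambda^{-1}\epsilon^{-1}+\lambda^{-3/2}\epsilon^{-1/2})$ | Theorem 3.4 |

Every estimator needs $\Omega(\lambda^{-1}\epsilon^{-1})$ samples. Thus VRTDC is minimax optimal, up to a logarithm, for all $\epsilon\le\sqrt\lambda$, whereas TDC can attain the minimax order only for $\epsilon\lesssim\lambda$. To our knowledge, this is the first proved separation between the two algorithms.

The upper bound uses epochs so short that each removes only a small fraction of the error. The usual SVRG argument, which contracts the error by a constant factor per epoch, does not reach this regime. We instead follow the noise of the two iterates separately through many epochs.

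### 1.2 Related Work

**Two time-scale TDC.** Convergence with a fixed ratio of learning rates goes back to Maei [9]. Li et al. [7] give the TDC bound in the table, and the conditions of Xu and Liang [6] also require at least order $\lambda^{-4}$ samples. Kwon et al. [8] describe how the fast learning rate affects the slow iterate, up to polynomial factors in the condition numbers.

**Variance reduction for TD learning.** Variance-reduced TD is analyzed in [10], and Mustafin et al. [11] and Li et al. [12] sharpen its dependence on the problem. These on-policy analyses use the negative definiteness of $A$, which can fail off-policy. Du et al. [13] apply SVRG to a saddle-point formulation on a fixed data set, with complexity quadratic in $1/\lambda$.

**Techniques.** Linear changes of variables for two time-scale recursions appear in [14]. Ours brings the mean dynamics into the primal–dual form used in [13]. The cross term in our Lyapunov function is standard for such dynamics [15], and our concentration lemma follows [16].

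## 2 Preliminaries: Off-Policy TDC and Its Conditioning

Consider a finite Markov decision process with discount factor $\gamma\in(0,1)$, target policy $\pi$, behavior policy $\pi_b$ and features $\phi(s)\in\mathbb R^d$. For a sample $x=(s,a,r,s')$, put $\rho=\pi(a|s)/\pi_b(a|s)$, $\phi=\phi(s)$, $\phi'=\phi(s')$ and
$$A_x=\rho\phi(\gamma\phi'-\phi)^\top,\quad b_x=\rho r\phi,\quad B_x=-\gamma\rho\phi'\phi^\top,\quad C_x=-\phi\phi^\top .$$
Let $A,b,B,C$ be their means under the stationary distribution $\mu_{\pi_b}$ of the behavior chain. The target is $\theta^*=-A^{-1}b$. The pseudo-gradients are
$$G_x(\theta,w)=A_x\theta+b_x+B_xw,\qquad H_x(\theta,w)=A_x\theta+b_x+C_xw,$$
and one TDC step adds $(\alpha G_x,\beta H_x)$ to $(\theta,w)$. We use the assumptions of [1] in quantitative form.

**Assumption 2.1 (Solvability).** $\sigma_{\min}(A)^2\ge\lambda$ and $-C\succeq\mu I$, with $\lambda,\mu\in(0,1]$.

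**Assumption 2.2 (Boundedness).** $\|\phi(s)\|\le1$, $|r|\le r_{\max}$ and $\pi(a|s)\le\rho_{\max}\pi_b(a|s)$.

**Assumption 2.3 (Geometric ergodicity).** For some $\kappa>0$ and $\varrho\in(0,1)$, $d_{\rm TV}(\mathbb P(s_t\in\cdot\,|s_0),\mu_{\pi_b})\le\kappa\varrho^t$ for all $s_0$ and $t$.

Let $\sigma>0$ bound $\|A_x\theta^*+b_x\|$ for all $x$. The quantity $\rho_{\max}(r_{\max}+2\|\theta^*\|)$ is such a bound.

The symbols $\lesssim$, $\gtrsim$, $\asymp$ and $O(\cdot)$ hide factors polynomial in $1/\mu$, $\rho_{\max}$ and $\kappa/(1-\varrho)$. Constants $K,K_i$ and $1/c,1/c_i$ are of the same kind. None depends on $\lambda$. Note that $d\le1/\mu$, because $\operatorname{tr}(-C)\le1$.

## 3 Variance-Reduced TDC for I.I.D. Samples

### 3.1 Algorithm and Parameter Design

We study the algorithm of [1] with infinite projection radii. All algorithms in this paper are unprojected.

> **Algorithm 1.** In epoch $m$, let $(\tilde\theta,\tilde w)=(\tilde\theta^{(m-1)},\tilde w^{(m-1)})$.
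> 1. Draw a batch of $M$ independent stationary samples. Let $\bar G,\bar H$ be the batch averages of $G_x(\tilde\theta,\tilde w),H_x(\tilde\theta,\tilde w)$.
> 2. Set $(\theta_0,w_0)=(\tilde\theta,\tilde w)$. For $t=0,\dots,M-1$, draw a fresh sample $x$ and set
> $$\theta_{t+1}=\theta_t+\alpha\,[G_x(\theta_t,w_t)-G_x(\tilde\theta,\tilde w)+\bar G],$$
> $$w_{t+1}=w_t+\beta\,[H_x(\theta_t,w_t)-H_x(\tilde\theta,\tilde w)+\bar H].$$
> 3. Set $(\tilde\theta^{(m)},\tilde w^{(m)})=\frac1M\sum_{t=0}^{M-1}(\theta_t,w_t)$.

For a sufficiently small constant $c_0$, we require
$$\frac\alpha\beta=\frac{\mu}{4\rho_{\max}},\qquad \frac1{c_0}\le\lambda M\le\frac{c_0}{\alpha},\qquad \alpha^3M\le c_0. \tag{1}$$
In comparison, the contraction condition $D<1$ of [1] requires $\alpha\lambda M\gtrsim1$. For fixed $\gamma$ it also requires $\beta\lesssim\lambda^2$ and $\alpha\lesssim\lambda\beta$, and hence $M\gtrsim\lambda^{-4}$.

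### 3.2 Non-Asymptotic Convergence Analysis

**Theorem 3.1.** *Let Assumptions 2.1 and 2.2 and condition (1) hold. Then Algorithm 1 satisfies*
$$\mathbb E\|\tilde\theta^{(m)}-\theta^*\|^2\lesssim\Big(\alpha+\frac{\alpha^3}{\lambda}+\frac1{(\lambda M)^2}\Big)\,\mathcal E_m, \tag{2}$$
*where*
$$\mathcal E_m=\sigma^2+(M+\alpha^{-1})\,e^{-c\alpha\lambda Mm}\big(\|\tilde\theta^{(0)}-\theta^*\|^2+\|\tilde w^{(0)}\|^2\big).$$
*In particular, let $r_{\max},\|\theta^*\|,\epsilon\le1$ and start from zero. With $M\asymp\lambda^{-1}\epsilon^{-1/2}$ and $\alpha\asymp\min\{\epsilon,(\lambda\epsilon)^{1/3}\}$, the mean-square error is at most $\epsilon$ after*
$$O\Big(\Big(\frac1{\lambda\epsilon}+\frac1{\lambda^{4/3}\epsilon^{1/3}}\Big)\log\frac2{\lambda\epsilon}\Big) \tag{3}$$
*samples.*

The term $\alpha^3/\lambda$ has an informal explanation. Batch noise moves $\theta$ away from $\tilde\theta$ by order $\alpha$ in mean square. This displacement gives $w-\tilde w$ a variance of order $\alpha\beta$. That fluctuation perturbs the slowest direction of $\theta$ with variance $\alpha^3\beta$ per step, which accumulates over $1/(\alpha\lambda)$ steps to $\alpha^2\beta/\lambda$.

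In TDC the noise enters $w$ at full strength, and the same calculation gives $\alpha\beta/\lambda$. Stability forces $\beta\gtrsim\alpha$ in both cases, which produces the exponents $4/3$ and $3/2$.

The proof also bounds the tracking error $\tilde z^{(m)}=\tilde w^{(m)}+C^{-1}(b+A\tilde\theta^{(m)})$, with a constant free of $\lambda$.

**Corollary 3.2.** *Under the conditions of Theorem 3.1, $\mathbb E\|\tilde z^{(m)}\|^2\lesssim\mathcal E_m/M$.*

### 3.3 Lower Bounds

Let $\mathcal P_\lambda$ be the class of problems with $\|\theta^*\|\le1$ that satisfy Assumptions 2.1–2.3 with $\mu=5/24$, $\rho_{\max}=12$, $r_{\max}=\kappa=1$ and $\varrho=1/2$. An algorithm started from zero is *$\epsilon$-accurate* if its mean-square error is at most $\epsilon$ on every problem in $\mathcal P_\lambda$. Its parameters are deterministic and may depend on $\lambda$ and $\epsilon$.

In both theorems, $\epsilon\le1/16$ and $\lambda$ is below a small absolute constant.

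**Theorem 3.3.** *If Algorithm 1 is $\epsilon$-accurate after $m$ epochs, for some $\alpha,\beta\in(0,1]$ and some $M$, then*
$$mM\gtrsim\lambda^{-1}\epsilon^{-1}+\lambda^{-4/3}\epsilon^{-1/3}.$$

Hence (3) is sharp up to its logarithm. The next result shows that tuning TDC cannot reproduce it.

**Theorem 3.4.** *Run TDC with learning rates $\alpha_t,\beta_t\in(0,1]$ that are either constant or satisfy $\alpha_t\le36\beta_t$ for all $t$. Let step $t$ average the pseudo-gradients of $M_t$ fresh i.i.d. samples, and output any fixed convex combination of the iterates $\theta_t$. If this output is $\epsilon$-accurate, then*
$$\sum_tM_t\gtrsim\lambda^{-1}\epsilon^{-1}+\lambda^{-3/2}\epsilon^{-1/2}.$$

This covers every schedule in $(0,1]$ in which $\theta$ is the slower iterate, with or without Polyak–Ruppert averaging. At $\epsilon=\sqrt\lambda$, for example, VRTDC needs $\tilde O(\lambda^{-3/2})$ samples and TDC needs $\Omega(\lambda^{-7/4})$.

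## 4 Variance-Reduced TDC for Markovian Samples

### 4.1 Algorithm and Parameter Design

The Markovian version in [1], which we call **Algorithm 2**, reads a single trajectory. The batch of epoch $m$ is the $m$-th block of $M$ consecutive transitions. Each inner step draws its sample uniformly, with replacement, from that batch. The updates are otherwise unchanged, and we again impose (1).

### 4.2 Non-Asymptotic Convergence Analysis

**Theorem 4.1.** *Let Assumptions 2.1–2.3 and condition (1) hold. From any initial state, Algorithm 2 satisfies all conclusions of Theorem 3.1 and Corollary 3.2.*

The batch size enters (2) through $M^{-2}$, because the zero-mean part of the batch error averages out over many epochs. Algorithm 2 therefore stores order $\epsilon^{-1/2}$ transitions, compared with order $\epsilon^{-1}$ in [1].

## 5 Conclusion

We determined the worst-case i.i.d. sample complexity of VRTDC in $\lambda$ and $\epsilon$, up to a logarithm, and showed that it can be polynomially smaller than that of TDC. The upper bound also holds along a single trajectory. We have not proved that the term $\lambda^{-4/3}\epsilon^{-1/3}$ is necessary for Algorithm 2 or for projected variants, and we have not optimized the dependence on $\mu$, $\rho_{\max}$ or the mixing time.

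## References

1. S. Ma, Y. Zhou, S. Zou. Variance-reduced off-policy TDC learning: Non-asymptotic convergence analysis. NeurIPS, 2020.
2. R. Sutton et al. Fast gradient-descent methods for temporal-difference learning with linear function approximation. ICML, 2009.
3. L. Baird. Residual algorithms: Reinforcement learning with function approximation. ICML, 1995.
4. R. Johnson, T. Zhang. Accelerating stochastic gradient descent using predictive variance reduction. NeurIPS, 2013.
5. M. Kaledin, E. Moulines, A. Naumov, V. Tadic, H.-T. Wai. Finite time analysis of linear two-timescale stochastic approximation with Markovian noise. COLT, 2020.
6. T. Xu, Y. Liang. Sample complexity bounds for two timescale value-based reinforcement learning algorithms. arXiv:2011.05053.
7. G. Li, W. Wu, Y. Chi, C. Ma, A. Rinaldo, Y. Wei. High-probability sample complexities for policy evaluation with linear function approximation. arXiv:2305.19001.
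8. J. Kwon, L. Dotson, Y. Chen, Q. Xie. Two-timescale linear stochastic approximation: Constant stepsizes go a long way. arXiv:2410.13067.
9. H. Maei. *Gradient Temporal-Difference Learning Algorithms*. PhD thesis, University of Alberta, 2011.
10. T. Xu, Z. Wang, Y. Zhou, Y. Liang. Reanalysis of variance reduced temporal difference learning. ICLR, 2020.
11. A. Mustafin, A. Olshevsky, I. Paschalidis. Closing the gap between SVRG and TD-SVRG with gradient splitting. TMLR, 2024.
12. T. Li, G. Lan, A. Pananjady. Accelerated and instance-optimal policy evaluation with linear function approximation. arXiv:2112.13109.
13. S. Du, J. Chen, L. Li, L. Xiao, D. Zhou. Stochastic variance reduction methods for policy evaluation. ICML, 2017.
14. V. Konda, J. Tsitsiklis. Convergence rate of linear two-time-scale stochastic approximation. Ann. Appl. Probab., 2004.
15. G. Qu, N. Li. On the exponential stability of primal-dual gradient dynamics. IEEE Control Syst. Lett., 2019.
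16. P. Glynn, D. Ormoneit. Hoeffding's inequality for uniformly ergodic Markov chains. Statist. Probab. Lett., 2002.

# Appendix

## A Filtration and Additional Notation

**Parameters.** Put $\eta=\alpha/\beta$, $h=\sqrt{\alpha\beta}\asymp\alpha$ and $N=1/(h\lambda M)$. Condition (1) implies $\alpha\le c_0^2$. By decreasing $c_0$, we ensure $M\ge2$ and $N\ge1$, and make $h$, $h^3M$ and $Nh=1/(\lambda M)$ as small as needed.

**Change of variables.** Let $y=(u,v)$ with $u=\theta-\theta^*-\eta w$ and $v=\sqrt\eta\,w$. Then $\|y\|^2\asymp\|\theta-\theta^*\|^2+\|w\|^2$. A TDC step adds $h(L_xy+g_x)$ to $y$, where
$$L_x=\begin{pmatrix}0&B_x-C_x\\A_x&\eta^{-1/2}(C_x+\eta A_x)\end{pmatrix},\qquad g_x=\begin{pmatrix}0\\A_x\theta^*+b_x\end{pmatrix}.$$
The zero blocks are present for every sample. Since $\mathbb E[\rho|s]=1$, we have $B-C=-A^\top$. So $g_x$ has stationary mean zero and $L_x$ has stationary mean
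$$L=\begin{pmatrix}0&-A^\top\\A&F\end{pmatrix},\qquad F=\eta^{-1/2}(C+\eta A).$$
As $\eta\|A\|\le\mu/2$, we have $v^\top Fv\le-c\|v\|^2$.

**Mean dynamics.** Define
$$T=I+hL,\qquad R=\frac1M\sum_{j=0}^{M-1}T^j,\qquad R_t=\frac1M\sum_{j=0}^{M-2-t}T^j .$$
Let $S_k$ be a sum of $k$ independent uniform variables on $\{0,\dots,M-1\}$, so that $R^k=\mathbb E\,T^{S_k}$. Put
$$J=\operatorname{diag}(A,I),\qquad J_0=I,\qquad J_1=\sqrt{hM}\,J.$$
Note that $\|Jy\|^2\ge\lambda\|y\|^2$ and $\|Ly\|\lesssim\|Jy\|$.

**One epoch.** Fix an epoch with starting point $\tilde y$. Let $\mathcal F$ be generated by all earlier randomness, and let $\mathbb E_B$ condition on $\mathcal F$ and the current batch. Bars denote batch averages.

Set $L'=L$ for Algorithm 1 and $L'=\bar L$ for Algorithm 2, and let $T'=I+hL'$. If $x_t$ is the $t$-th inner sample, then $\delta_t=y_t-\tilde y$ satisfies $\delta_0=0$ and
$$\delta_{t+1}=T'\delta_t+h(\bar L\tilde y+\bar g)+h\zeta_t,\qquad \zeta_t=(L_{x_t}-L')\delta_t. \tag{4}$$
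Under $\mathbb E_B$, the $\zeta_t$ are martingale differences. The zero block gives
$$\|\zeta_t^u\|\lesssim\|J\delta_t\|,\qquad\|\zeta_t^v\|\lesssim\|\delta_t\|. \tag{5}$$
Finally, put $\delta_t^\circ=\mathbb E_B\delta_t$ and
$$\Delta=\|\bar L-L\|+\|\bar g\|/\sigma,\qquad Z=\|J_1\tilde y\|^2+h(\|\tilde y\|^2+\sigma^2),$$
$$X=\max_{t\le M}\mathbb E_B\|\delta_t\|^2,\qquad Y=h\sum_{t<M}\mathbb E_B\|J\delta_t\|^2,\qquad Y^\circ=h\sum_{t<M}\|J\delta_t^\circ\|^2 .$$

## B Proof of Theorems 3.1 and 4.1 and Corollary 3.2

**Proof Sketch.**

1. Bound the displacement within one epoch (Lemma C.1).
2. Bound the noise produced by one epoch, separating its $u$ and $v$ components (Lemma C.2).
3. Bound the effect of that noise on later epochs (Lemma C.3).
4. Solve the resulting pair of inequalities.

By (4), $y_{t+1}=Ty_t+hn_t$, where
$$n_t=\big[(\bar L-L)\tilde y+\bar g\big]+(L'-L)\delta_t+\zeta_t. \tag{6}$$
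Averaging over epoch $m$ gives $\tilde y^{(m)}=R\tilde y^{(m-1)}+\iota_m$ with $\iota_m=h\sum_{t<M}R_tn_t$. Hence, for $i\in\{0,1\}$,
$$J_i\tilde y^{(m)}=J_iR^m\tilde y^{(0)}+\sum_{k=0}^{m-1}J_iR^k\iota_{m-k}. \tag{7}$$

Take $c_2\le1$ from Lemma C.3, and choose the constant in $\mathcal E_m$ so that its exponential factor is $e^{-c_2m/N}$. Over an arbitrary finite range $0\le m\le m_*$, define
$$\mathsf a=\max_m\frac{\mathbb E\|\tilde y^{(m)}\|^2}{\mathcal E_m},\qquad \mathsf b=\max_m\frac{\mathbb E\|J_1\tilde y^{(m)}\|^2}{\mathcal E_m},\qquad \mathsf z=\mathsf b+h(\mathsf a+1).$$
In epoch $m-k$ we have $\mathbb EZ\le\mathsf z\,\mathcal E_{m-k-1}$, and $\mathcal E_{m-k-1}\lesssim e^{c_2k/N}\mathcal E_m$.

By Lemma C.3, the first term of (7) has squared norm $\lesssim h\mathcal E_m$ for both values of $i$. Split each $\iota_{m-k}$ into its conditional mean and a martingale difference. We sum the martingale differences by orthogonality and the means by Minkowski's inequality, using Lemma C.2 with $W=J_iR^k$.

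After the growth of $\mathcal E$ is absorbed, Lemma C.3 bounds the coefficient $p_j$ of Lemma C.2 by a constant times $\psi_k^{i+j}\omega_k$, where $\omega_k=e^{-c_2k/(2N)}$. Since $\sum_k\psi_k^2\lesssim1$,
$$\sum_k\omega_k^2\lesssim N,\qquad \sum_k(\psi_k^l\omega_k)^2\lesssim1\quad(l=1,2),\qquad\Big(\sum_k\psi_k^l\omega_k\Big)^2\lesssim N^{2-l}\quad(l=0,1,2).$$
The cases $i=0$ and $i=1$ therefore give
$$\mathsf a\lesssim h(\mathsf a+1)+\big[N(h+h^3M)+h+N^2h+N(h+M^{-1})\big]\mathsf z,$$
$$\mathsf b\lesssim h(\mathsf a+1)+\big[(h+h^3M)+h+Nh+(h+M^{-1})\big]\mathsf z.$$

Both $h$ and $M^{-1}$ are at most $Nh$. The second inequality thus gives $\mathsf z\lesssim h(\mathsf a+1)+(h^3M+Nh)\mathsf z$, so $\mathsf z\lesssim h(\mathsf a+1)$ for small $c_0$. The first then gives $\mathsf a\lesssim\Xi(\mathsf a+1)$, where
$$\Xi=h+Nh^4M+N^2h^2=h+\frac{h^3}\lambda+\frac1{(\lambda M)^2}.$$
As $\Xi$ is small, $\mathsf a\lesssim\Xi$ and $\mathsf b\lesssim h$. The first bound proves (2). The second proves Corollary 3.2, because $z=w+C^{-1}A(u+\eta w)$ satisfies $\|z\|\lesssim\|Jy\|$.

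For (3), take $M=\lceil K\lambda^{-1}\epsilon^{-1/2}\rceil$ with $K$ large, and then $\alpha=c\min\{\epsilon,(\lambda\epsilon)^{1/3}\}$ with $c$ small. Condition (1) holds, and the bracket in (2) is a small multiple of $\epsilon$. Finally, $\mathcal E_m\lesssim1$ once $mM$ exceeds a constant times $(\alpha\lambda)^{-1}\log(M+\alpha^{-1})$. ∎

## C Key Lemmas for Proving Theorems 3.1 and 4.1

**Lemma C.1 (Displacement within an epoch).**
$$\mathbb E[(1+M\Delta^2)(X+Y^\circ)\,|\,\mathcal F]\lesssim Z,\qquad \mathbb E[(1+M\Delta^2)Y\,|\,\mathcal F]\lesssim(1+h^2M)Z.$$

*Proof.* Write $\bar L\tilde y+\bar g=J^\top f+q$. Here $q=((\bar B-\bar C+A^\top)\tilde v,\,0)$, the first block of $f$ is $-\tilde v$, and its second block is that of $\bar L\tilde y+\bar g$. Then
$$\|f\|\lesssim\|J\tilde y\|+\Delta(\|\tilde y\|+\sigma),\qquad\|q\|\le\Delta\|J\tilde y\|.$$
So $hM\|f\|^2+(hM)^2\|q\|^2\lesssim Q$, where $Q=(1+M\Delta^2)Z$. Apply Lemma D.1 to (4), and use Young's inequality on $h\|\delta_t\|\|q\|$:
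$$\mathbb E_B\|\delta_{t+1}\|_P^2+ch\,\mathbb E_B\|J\delta_t\|^2\le\Big(1+\frac1M+K_1h\Delta^2\Big)\mathbb E_B\|\delta_t\|_P^2+\frac{KQ}M+Kh^2\,\mathbb E_B\|\delta_t\|^2.$$
The same inequality holds for $\delta_t^\circ$ without the last term. With $\Gamma=\exp(K_1hM\Delta^2)$, Grönwall's inequality gives
$$\max_t\|\delta^\circ_t\|^2+Y^\circ\lesssim\Gamma Q,\qquad Y\lesssim\Gamma(Q+h^2MX),\qquad X\lesssim\Gamma e^{Kh^2M}Q. \tag{8}$$
Since $h^2M$ may be large, we refine the last bound in two cases.

If $K_1hM\Delta^2\le1$, use $\delta_t-\delta_t^\circ=h\sum_{s<t}(T')^{t-1-s}\zeta_s$ and $(0,\zeta_s^v)=J^\top(0,\zeta_s^v)$. Orthogonality, (5), Lemma D.1(b) and (8) give
$$X\lesssim Q+hY+hX\lesssim Q+(h+h^3M)X.$$
Hence $X\lesssim Q$.

If $K_1hM\Delta^2>1$, then $h^2M\le K_1h^3M\cdot M\Delta^2$, and we substitute this into (8).

In both cases $X\lesssim\exp\big(K(h+h^3M)M\Delta^2\big)Q$. As $h+h^3M$ is small, the claims follow from (8) and the exponential moment in Lemma D.2. ∎

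**Lemma C.2 (Noise of one epoch).** *For a deterministic matrix $W$, let $p_j=\max_t\|WR_tJ_j^\top\|$. Then $\iota=h\sum_tR_tn_t$ satisfies*
$$\mathbb E[\|W\iota\|^2|\mathcal F]\lesssim p_0^2(h+h^3M)Z+p_1^2h\,(Z+\|\tilde y\|^2+\sigma^2),$$
$$\|W\,\mathbb E[\iota|\mathcal F]\|^2\lesssim p_0^2hZ+p_1^2(h+M^{-1})Z.$$

*Proof.* Every vector $n=(n^u,n^v)$ satisfies
$$\|WR_tn\|^2\le2p_0^2\|n^u\|^2+\frac{2p_1^2}{hM}\|n^v\|^2.$$
We apply this to the three terms of (6).

The first term has $\|n^u\|\le\Delta\|J\tilde y\|$ and $\|n^v\|\le\Delta(\|\tilde y\|+\sigma)$. Its contribution to $\|W\iota\|^2$ is
$$\lesssim hM\Delta^2\big[p_0^2Z+p_1^2(\|\tilde y\|^2+\sigma^2)\big].$$
By Lemma D.2, its conditional mean obeys the same bound with $\Delta$ replaced by $1/M$.

The second term has $\|n_t^u\|\le\Delta\|J\delta_t\|$ and $\|n_t^v\|\le\Delta\|\delta_t\|$. By Cauchy–Schwarz, it contributes $\lesssim hM\Delta^2(p_0^2Y+p_1^2X)$ to $\mathbb E_B\|W\iota\|^2$. For its mean we first apply $\mathbb E_B$, which replaces $\delta_t$ by $\delta_t^\circ$ and hence $Y$ by $Y^\circ$.

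The third term has mean zero. By orthogonality and (5), it contributes $\lesssim h(p_0^2Y+p_1^2X)$.

Taking expectations given $\mathcal F$, and using Lemmas C.1 and D.2 and Jensen's inequality, gives both claims. ∎

**Lemma C.3 (Propagation across epochs).** *There are a constant $c_2\le1$ and numbers $\psi_k\ge0$ with $\sum_k\psi_k^2\lesssim1$ such that, for all $k\ge0$, $t<M$ and $i,j\in\{0,1\}$,*
$$\|R^k\|\lesssim e^{-c_2k/N},\qquad\|J_iR^kR_tJ_j^\top\|\lesssim\psi_k^{i+j}e^{-c_2k/N}.$$

*Proof.* By Lemma D.1(a), $\|R_t\|\lesssim1$ and $\|R\|_P\le\frac1M\sum_{n<M}(1-ch\lambda)^n\le1-c'/N$. This proves the first claim. The same lemma shows that $\varphi(n)=\max\{\|J_1T^n\|,\|T^nJ_1^\top\|\}$ satisfies $\sum_n\varphi(n)^2\lesssim M$.

Each step of the walk $S_k$ is at least $M/3$ with probability at least $1/2$. The walk therefore spends at most six steps, in expectation, in any $M$ consecutive integers. Consequently
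$$\sum_{k\ge1}\mathbb P(S_k=n)=\frac1M\,\mathbb E\,\#\{k\ge0:n-M<S_k\le n\}\le\frac6M .$$
Let $\chi_l=\max\{\|J_1R^l\|,\|R^lJ_1^\top\|\}$. Then $\chi_l\le\mathbb E\varphi(S_l)$, so $\sum_{l\ge1}\chi_l^2\le\frac6M\sum_n\varphi(n)^2\lesssim1$.

For $k\ge3$, put $l=\lfloor k/3\rfloor$ and $\psi_k=\chi_l$. The claim follows from the factorization $(J_iR^l)(R^{k-2l}R_t)(R^lJ_j^\top)$.

For $k\le2$, put $\psi_k=1$. The matrix $R^kR_t$ is a combination of the powers $T^n$, $n<3M$, with weights in $[0,1/M]$. Splitting $T^n$ in half gives $\|J_iT^nJ_j^\top\|\lesssim1+\varphi(\lfloor n/2\rfloor)^2$, and summing over $n$ completes the proof. ∎

## D Other Supporting Lemmas for Proving Theorems 3.1 and 4.1

**Lemma D.1 (One-step inequality).** *There is a matrix $P$ with $\frac12I\preceq P\preceq2I$ such that, for all $y,f,q$,*
$$\|T'y+h(J^\top f+q)\|_P^2\le(1+K_1h\Delta^2)\|y\|_P^2-ch\|Jy\|^2+Kh\big(\|f\|^2+\|y\|\|q\|+h\|q\|^2\big),$$
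*where $\|y\|_P^2=y^\top Py$. Moreover:*

*(a) $\|T\|_P\le1-ch\lambda$ and $h\sum_{t\ge0}(\|JT^t\|^2+\|T^tJ^\top\|^2)\lesssim1$.*

*(b) If $K_1hM\Delta^2\le1$, then $\max_{t\le M}\|(T')^t\|\lesssim1$ and $h\sum_{t<M}\|(T')^tJ^\top\|^2\lesssim1$.*

*Proof.* Let $Py=(u-\nu A^\top v,\ v-\nu Au)$ for a small constant $\nu>0$. By Young's inequality,
$$y^\top PLy=v^\top Fv+\nu\|A^\top v\|^2-\nu\|Au\|^2-\nu(Au)^\top Fv\le-c\|Jy\|^2 .$$
Also $\|JPy\|\lesssim\|Jy\|$. Since the upper-left block of $L'-L$ vanishes,
$$|y^\top P(L'-L)y|\lesssim\Delta\|y\|\|Jy\|,\qquad|y^\top PJ^\top f|\lesssim\|Jy\|\|f\|,\qquad\|L'y\|\lesssim\|Jy\|+\Delta\|y\|.$$
Expanding the square and applying Young's inequality proves the stated inequality for small $h$.

The transpose $L^\top$ has the form of $L$ with $(A,F)$ replaced by $(-A,F^\top)$. So the inequality with $f=q=0$ also holds for $(T')^\top$, with $\nu$ replaced by $-\nu$. Both versions hold for $T$ with $\Delta=0$.

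The contraction in (a) follows from $\|Jy\|^2\ge\lambda\|y\|^2$. For the remaining claims, set $f=q=0$, telescope, and sum over the $2d\le2/\mu$ basis vectors $y$. ∎

**Lemma D.2 (Batch concentration).** *For both algorithms,*
$$\mathbb E[e^{cM\Delta^2}|\mathcal F]\lesssim1,\qquad\|\mathbb E[\bar L-L|\mathcal F]\|+\|\mathbb E[\bar g|\mathcal F]\|/\sigma\lesssim1/M .$$

*Proof.* Let $f(x)$ be an entry of $L_x-L$ or of $g_x/\sigma$. It has stationary mean zero and $|f|\lesssim1$. In the Markovian case, let $V(s)=\sum_{t\ge0}\mathbb E[f(x_t)|s_0=s]$, where $x_t$ now runs along the trajectory. Assumption 2.3 gives $|V|\lesssim1$, and $f(x_t)+V(s_{t+1})-V(s_t)$ is a martingale difference.

The batch sum of $f$ is thus a martingale with increments $O(1)$, plus a remainder $O(1)$. In the i.i.d. case this holds with no remainder. The second claim is immediate. The first follows from Azuma's inequality and a union bound over the $O(d^2)$ entries. ∎

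## E Proof of Theorems 3.3 and 3.4

All constants from here on are absolute.

### E.1 The term $\lambda^{-1}\epsilon^{-1}$

We use the standard two-point argument, which applies to every estimator. Take states $\pm1$, one action, $\phi\equiv1$ and $\gamma=1-\sqrt\lambda$. Let the states be i.i.d. with mean $\sqrt\lambda\,\vartheta$, and let $r=s'$. Then $A=-\sqrt\lambda$ and $\theta^*=\vartheta$.

An $\epsilon$-accurate estimator distinguishes $\vartheta=\pm4\sqrt\epsilon$ with error probability at most $1/16$. The KL divergence per sample is $O(\lambda\epsilon)$, so Pinsker's inequality requires $\Omega(\lambda^{-1}\epsilon^{-1})$ samples.

### E.2 The hard problems

Let $\gamma=0.95$, $\mu=5/24$ and $a_1,a_2,a_3\in[-0.01,0.01]$. Put $p_i=4(\mu-a_i)/\gamma\in(0,0.92)$.

- The states are $s=(i,\tau,\ell)\in\{1,2,3\}\times\{\pm1\}\times\{\frac12,1\}$, with $\phi(s)=\tau\ell e_i$. We call $i$ the type of $s$.
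- An action is a pair $(s',\chi)$ with $\chi=\pm1$. It leads to $s'$ and pays $r=\chi/2+a_1\phi_1(s)/\mu$.
- The behavior policy is uniform.
- The target policy draws $\chi$ uniformly. Independently, it picks $s'=(i,\tau,1)$ with probability $p_i$, and a uniform state otherwise.

Then $0.08\le\rho\le12$, and direct computation gives
$$C=-\mu I,\qquad A=\tfrac\gamma4\operatorname{diag}(p_i)-\mu I=-\operatorname{diag}(a_i),\qquad b=a_1e_1,\qquad\theta^*=e_1 .$$
The problem lies in $\mathcal P_\lambda$ whenever every $a_i^2\ge\lambda$. The mean dynamics split into three blocks $(\theta_i-\theta^*_i,w_i)$. Block $i$ evolves by $T_{a_i}$, where
$$T_a=I-\begin{pmatrix}\alpha a&\alpha(\mu-a)\\\beta a&\beta\mu\end{pmatrix},\qquad\text{so that}\qquad\binom\alpha\beta=\frac1a(I-T_a)\binom10. \tag{9}$$
Let $f_a(t)=(T_a^t)_{11}$, and let $g_a(t)$ be the second coordinate of $T_a^t(\alpha,\beta)^\top$. We bound second moments from below using the perturbations $\mathsf R_i$ and $\mathsf S_{ij}$ of Lemma F.1.

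### E.3 Proof of Theorem 3.3

The first coordinate of the output has mean error $-\mathbb Ef_{a_1}(S_m)$, whose absolute value must be at most $1/4$. This excludes $M=1$. By Lemma F.2(a), it also excludes $\alpha>36\beta$.

Now take $a_1=a_2=\sqrt\lambda$, write $f,g$ for $f_{a_1},g_{a_1}$, and put $n_0=1/(10\alpha\lambda)$. By Lemma F.2(b), $f\ge0$, and $f(t)\ge1/4$ for $t\le n_0$, strictly if $t<n_0$. Hence $mM\ge n_0$.

Let $\bar\alpha=\min\{\alpha,1/(\lambda M)\}$. Then $mM\ge\max\{n_0,M\}\gtrsim1/(\lambda\bar\alpha)$, so it suffices to prove
$$\epsilon\gtrsim\bar\alpha^3/\lambda. \tag{10}$$
Under the mean dynamics, adding $(1,0)$ to block 1 at step $t$ of epoch $m-k$ changes the first output coordinate by
$$\varphi_{k,t}=\frac1M\sum_{j=0}^{M-2-t}\mathbb Ef(S_k+j).$$

**Case 1: $\alpha M\ge16$.** Choose $a_3>0$ with $a_3^2=\max\{\lambda,10^{-4}/(\alpha M)\}$, so that $a_3\le1/200$. We follow the noise from block 3 to block 2 and then to block 1.

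For $t\ge M/4$, Lemma F.2(b) gives $1-f_{a_3}(t)\gtrsim1$. Apply $\mathsf R_3$ to the batch samples and use (9). In every epoch,
$$\mathbb E(\theta_t-\tilde\theta)_3^2\gtrsim\frac{(1-f_{a_3}(t))^2}{a_3^2M}\gtrsim\bar\alpha .$$

For $t\ge M/2$, apply $\mathsf S_{23}$ to the inner samples at steps $t-1-j$, where $0\le j\le\min\{1/(2\beta),M/4-1\}$. There are $\gtrsim1/\beta$ such steps, because $M\ge16$ and $\beta M\ge16/36$. Each has $g(j)\ge\beta/2$, so
$$\mathbb E(w_t-\tilde w)_2^2\gtrsim\bar\alpha\sum_jg(j)^2\gtrsim\bar\alpha\beta\gtrsim\bar\alpha^2 .$$

Finally, applying $\mathsf S_{21}$ to the inner samples gives
$$\epsilon\gtrsim\bar\alpha^2\alpha^2\,\Sigma,\qquad\Sigma=\sum_{k<m}\ \sum_{M/2\le t\le3M/4}\varphi_{k,t}^2 .$$
If $M\le n_0$, these $\varphi_{k,t}$ are $\gtrsim1$ for all $k<\lfloor n_0/M\rfloor\le m$. Hence $\alpha^2\Sigma\gtrsim\alpha^2n_0\asymp\alpha/\lambda$. If $M>n_0$, then $\varphi_{0,t}\gtrsim n_0/M$, and hence $\alpha^2\Sigma\gtrsim1/(\lambda^2M)$. Either way $\alpha^2\Sigma\gtrsim\bar\alpha/\lambda$, which proves (10).

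**Case 2: $\alpha M<16$.** Take $a_3=\sqrt\lambda$. Here $n_0/M\ge1/(160\lambda)$ is large. Applying $\mathsf R_2$ to the batch of any epoch $k\ge1$ and using Lemma F.2(b), we get
$$\mathbb E(\tilde w_2^{(k)})^2\gtrsim\frac1M\Big(\frac1M\sum_{t<M}\sum_{j<t}g(j)\Big)^2\gtrsim\frac{\min\{\beta M,1\}^2}M\gtrsim\alpha^2 .$$
Now apply $\mathsf S_{21}$ to the batch samples of the epochs $m-k$ with $k<\lfloor n_0/M\rfloor-1$. There are $\gtrsim n_0$ such samples. Each changes the first output coordinate by $-\alpha\tilde w_2^{(m-k-1)}\cdot\frac1M\sum_t\varphi_{k,t}$, and $\frac1M\sum_t\varphi_{k,t}\gtrsim1$. Hence $\epsilon\gtrsim n_0\alpha^4\asymp\alpha^3/\lambda$, which proves (10). ∎

### E.4 Proof of Theorem 3.4

Lemma F.2(a) excludes constant rates with $\alpha>36\beta$, so assume $\alpha_t\le36\beta_t$. Take all $a_i=\sqrt\lambda$. Write the output as $\sum_tq_t\theta_t$, put $n=\sum_tM_t$, and use the notation of Lemma F.3.

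Divide the steps into consecutive windows $W_1,W_2,\dots$ of mass in $[200,201]$, allowing the last to have smaller mass. For $k\ge2$, let $n_k$ be the number of samples used in $W_{k-1}\cup W_k$.

Fix $t\in W_k$ with $k\ge2$, and let $j$ be the first step of $W_{k-1}$. Let $r_l$ be the response of $w_{t,2}$ to adding $(\alpha_l,\beta_l)$ to block 2 at step $l$. By (9) these responses telescope, giving $\sum_{l=j}^{t-1}r_l=\omega_{j,t}\gtrsim1$. Applying $\mathsf R_2$ and Cauchy–Schwarz,
$$\mathbb Ew_{t,2}^2\gtrsim\sum_{l=j}^{t-1}\frac{r_l^2}{M_l}\gtrsim\frac1{n_k}.$$

Put $\varphi_t=\sum_{t'>t}q_{t'}f_{t+1,t'}\in[0,1]$ and $x_k=\sum_{t\in W_k}\alpha_t\varphi_t\le201$. Applying $\mathsf S_{21}$ and Cauchy–Schwarz again,
$$\epsilon\gtrsim\sum_{k\ge2}\sum_{t\in W_k}\frac{\alpha_t^2\varphi_t^2}{M_tn_k}\ge\sum_{k\ge2}\frac{x_k^2}{n_k^2}. \tag{11}$$

The bias $\sum_{t'}q_{t'}f_{0,t'}$ is at most $1/4$. By Lemma F.3, the times $t'$ preceded by mass more than $1/(10\lambda)$ therefore carry weight at least $3/8$. For each of them,
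$$\sum_{t<t',\ t\notin W_1}\alpha_tf_{t+1,t'}\ge0.4\Big(\frac1{10\lambda}-201\Big).$$
Hence $\sum_{k\ge2}x_k\gtrsim1/\lambda$. By $x_k\le201$, Hölder's inequality and (11),
$$\frac1\lambda\lesssim\sum_{k\ge2}x_k^{2/3}\le\Big(\sum_{k\ge2}\frac{x_k^2}{n_k^2}\Big)^{1/3}\Big(\sum_{k\ge2}n_k\Big)^{2/3}\lesssim\epsilon^{1/3}n^{2/3}.$$
Thus $n\gtrsim\lambda^{-3/2}\epsilon^{-1/2}$. ∎

## F Supporting Lemmas for Proving Theorems 3.3 and 3.4

The matrices of each sample multiply a vector $(\vartheta,\upsilon)$ determined by earlier samples:

- For an inner sample of Algorithm 1, it is $(\theta_t-\tilde\theta,w_t-\tilde w)$. The sample acts once, with weight 1.
- For a batch sample, it is $(\tilde\theta,\tilde w)$. The sample acts at every step of its epoch, with weight $1/M$.
- For a TDC sample, it is $(\theta_t,w_t)$. The sample acts once, with weight $1/M_t$.

Define two perturbations, applied at the steps and with the weight of the sample:

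- $\mathsf R_i$ adds $(\alpha,\beta)$ to block $i$.
- For $i\ne j$, $\mathsf S_{ij}$ adds $\vartheta_j(\alpha,\beta)$ to block $i$ and $-\upsilon_i(\alpha,0)$ to block $j$.

**Lemma F.1 (Variance lower bound).** *Let $\Phi$ be a fixed real affine function of the iterates. Choose a set of sample positions and one perturbation for each. Let $r_x$ be the change in $\Phi$ caused by the perturbation at position $x$ under the mean dynamics. Then $\mathbb E\Phi^2\gtrsim\sum_x\mathbb Er_x^2$.*

*Proof.* Reveal the samples in order, with each batch before its inner loop. The updates are affine and the samples independent. So the Doob increment of $\Phi$ at a sample is the response of the mean dynamics to that sample's centered contribution. These increments are orthogonal.

Condition on the past and on all of the sample except $\chi$. If $s$ has type $i$, the part of the increment that depends on $\chi$ is $\pm\frac12\rho\ell$ times the response to $\mathsf R_i$.

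Alternatively, condition on everything except the sign of $s'=(j,\tau',\ell')$. If $s$ has type $i\ne j$, then $\rho$ and $r$ do not depend on $\tau'$. The part of the increment that depends on $\tau'$ is $\pm\gamma\rho\ell\ell'$ times the response to $\mathsf S_{ij}$.

The signs are uniform, both coefficients are at least $0.019$, and the required types occur with probability at least $1/9$. ∎

**Lemma F.2 (Constant learning rates).** *Let $\alpha,\beta\in(0,1]$.*

*(a) If $\alpha\ge36\beta$ and $a=-0.01$, then $f_a(t)\ge1$ for all $t$.*

*(b) If $\alpha\le36\beta$ and $0<a\le1/200$, then*
$$\tfrac12(1-5\alpha a^2)^t\le f_a(t)\le(1-\alpha a^2)^t .$$
*Moreover, $g_a(t)\ge\beta/2$ for $t\le1/(2\beta)$, and $\sum_{j<t}g_a(j)\gtrsim\min\{\beta t,1\}$ for $t\le1/(10\alpha a^2)$.*

*Proof.* The matrix $I-T_a$ has trace $\alpha a+\beta\mu$ and determinant $\alpha\beta a^2$.

(a) Here $\alpha|a|-\beta\mu\ge2|a|\sqrt{\alpha\beta}$. So $T_a-I$ has real eigenvalues $\nu_1,\nu_2\in(0,\alpha|a|)$. By Cayley–Hamilton,
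$$f_a(t+1)-(1+\nu_1)f_a(t)=(1+\nu_2)^t(\alpha|a|-\nu_1)\ge0 .$$
The claim follows from $f_a(0)=1$.

(b) The off-diagonal entries of $I-T_a$ are positive, so its eigenvalues satisfy
$$0<\nu_-<\alpha a\le\beta\mu<\nu_+\le\beta/2 .$$
The determinant then gives $\alpha a^2\le\nu_-\le5\alpha a^2$. We have $f_a(t)=p(1-\nu_-)^t+(1-p)(1-\nu_+)^t$, where $p\nu_-+(1-p)\nu_+=\alpha a$. Since $\nu_-<\alpha a\le(\nu_-+\nu_+)/2$, we get $p\in[\frac12,1]$. This proves the bounds on $f_a$.

Comparing values at $t=0,1$ shows that $g_a(t)/\beta$ is the divided difference of $\nu\mapsto\nu(1-\nu)^t$ at $\nu_\pm$. On $[\nu_-,\nu_+]$, the derivative of this function is at least $1-2t\nu\ge1-t\beta$. This proves the bound on $g_a(t)$. Finally, for $\nu_-t\le1/2$,
$$\sum_{j<t}g_a(j)=\beta\sum_{j<t}(1-\nu_-)^{t-1-j}(1-\nu_+)^j\ge1-(1-\beta/2)^t\gtrsim\min\{\beta t,1\}.\qquad∎$$

**Lemma F.3 (Varying learning rates).** *Let $a=\sqrt\lambda\le1/1800$. Let $T_{(l)}$ be the matrix (9) with rates $\alpha_l,\beta_l\in(0,1]$ satisfying $\alpha_l\le36\beta_l$. Write*
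$$T_{(t-1)}\cdots T_{(j)}\binom10=\binom{f_{j,t}}{-a\,\omega_{j,t}},$$
*and call $\sum_{l=j}^{t-1}\alpha_l$ the mass of these steps. Then $f_{j,t}\in[0,1]$. If the mass is at most $1/(10\lambda)$, then $f_{j,t}\ge0.4$. If it is also at least $200$, then $\omega_{j,t}\ge1/3$.*

*Proof.* One step maps $(f,\omega)$ to
$$f^+=(1-\alpha a)f+\alpha a(\mu-a)\omega,\qquad\omega^+=\beta f+(1-\beta\mu)\omega .$$
This map preserves $[0,1]\times[0,1/\mu]$. With $z=f-\mu\omega$, it gives
$$f^+=f-\alpha az-\alpha a^2\omega,\qquad z^+=(1-\beta\mu-\alpha a)z-\alpha a^2\omega .$$
Hence $z_t\le\Pi_t:=\prod_{l=j}^{t-1}(1-\beta_l\mu)$. Since $\sum_l\beta_l\mu\Pi_l\le1$,
$$f_{j,t}\ge1-\frac{36a}\mu-5\lambda\sum_{l=j}^{t-1}\alpha_l\ge0.4$$
when the mass is at most $1/(10\lambda)$. If the mass is also at least $200$, then $\mu\,\omega_{j,t}\ge0.4-e^{-200\mu/36}\ge0.08$, so $\omega_{j,t}\ge1/3$. ∎
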